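# A Short Proof of the Nyström Error Bounds for Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Mohri and Talwalkar bounded the spectral and Frobenius errors of the rank-$k$ Nyström approximation built from $l$ uniformly sampled columns of an $n\times n$ matrix. We give a short proof of their theorem, with its stated constants, from three textbook facts: Weyl's inequality, the Eckart–Young theorem and the Azuma–Hoeffding inequality. One argument covers both norms, and it improves the Frobenius rate from $(k/l)^{1/4}$ to $l^{-1/2}$. We also show that their extension to ensembles of $p$ approximations is false as stated. Our argument gives a corrected ensemble bound for all $pl\le n$, which implies the stated one for fixed weights and $pl\le 0.3n$.

**Keywords:** Nyström method, low-rank approximation, sampling without replacement, ensemble methods

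## 1. Introduction

Kernel matrices are often too large to store or factor. The Nyström method replaces such a matrix by a low-rank approximation computed from a few of its columns (Williams and Seeger, 2000), which are usually drawn uniformly without replacement. Kumar et al. (2012) gave error bounds for this scheme that need no assumption on the spectrum or the coherence of the matrix.

Their proof rests on four results from other papers: two matrix inequalities of Drineas and Mahoney (2005), an expectation bound of Kumar et al. (2009), and a concentration inequality of Cortes et al. (2008). In the first part of our analysis, we prove the theorem without assuming any of them. The main simplification is to compress the matrix on both sides by the projection that the method discards. The Frobenius estimate, previously the longest part of the argument, then consists of two triangle inequalities. We also measure the sampling error in a single norm that controls both errors. This norm leaves enough room in the constants that a crude martingale estimate suffices.

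We then turn to ensembles. The ensemble theorem of Kumar et al. (2012) cannot be proved as stated: it fails when nearly all columns are sampled, and also if the weights may depend on the sample. We prove a corrected version and give counterexamples for both cases.

Section 2 fixes notation, states the bounds to be proved and reviews earlier work. Section 3 contains the proofs and the counterexamples.

## 2. Preliminaries

We write $\lambda_1(\mathbf M)\ge\dots\ge\lambda_n(\mathbf M)$ for the eigenvalues of a symmetric $n\times n$ matrix $\mathbf M$, and $\|\mathbf M\|_2$ and $\|\mathbf M\|_F$ for its spectral and Frobenius norms. If $\mathbf M$ is symmetric positive semidefinite (SPSD), $\mathbf M_k$ is its eigendecomposition truncated to the $k$ largest eigenvalues. Ties are broken arbitrarily, and $\mathbf M_k=\mathbf M$ if $\operatorname{rank}\mathbf M\le k$.

Throughout, $\mathbf K\ne 0$ is an $n\times n$ SPSD matrix, $1\le k<n$, and $\delta\in(0,1)$. Let $\mathbf x_1,\dots,\mathbf x_n$ be the columns of $\mathbf X=\mathbf K^{1/2}$, so that $\mathbf K_{ij}=\mathbf x_i^\top\mathbf x_j$ and $\mathbf K=\sum_i\mathbf x_i\mathbf x_i^\top$. Set

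$$\kappa=\max_i\mathbf K_{ii}=\max_i\|\mathbf x_i\|^2,\qquad d=\max_{i,j}\sqrt{\mathbf K_{ii}+\mathbf K_{jj}-2\mathbf K_{ij}}=\max_{i,j}\|\mathbf x_i-\mathbf x_j\|.$$

We use the following standard facts.

- *Weyl's inequality* (Horn and Johnson, 2013). For symmetric $\mathbf A$ and $\mathbf M$, $\lambda_j(\mathbf A+\mathbf M)\le\lambda_j(\mathbf A)+\lambda_1(\mathbf M)$.
- *The Eckart–Young theorem* (Horn and Johnson, 2013). If $\mathbf M$ is SPSD and $\operatorname{rank}\mathbf A\le k$, then $\|\mathbf M-\mathbf M_k\|_F\le\|\mathbf M-\mathbf A\|_F$.
- *The Azuma–Hoeffding inequality* (McDiarmid, 1989). Let $F$ be a function of finitely valued random variables $Z_1,\dots,Z_m$. Suppose that, given $Z_1,\dots,Z_{t-1}$, the possible values of $\mathbb E[F\mid Z_1,\dots,Z_t]$ always lie in an interval of length $c_t$. Then, with probability at least $1-\delta$,

$$F\le\mathbb E[F]+\sqrt{\tfrac12\log\tfrac1\delta\,\textstyle\sum_{t=1}^m c_t^2}.\tag{1}$$

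### 2.1 Nyström Method

Given a set $S$ of $l$ indices, let $\mathbf C$ be the corresponding $n\times l$ block of columns of $\mathbf K$ and $\mathbf W$ the corresponding $l\times l$ principal submatrix. The rank-$k$ Nyström approximation is $\widetilde{\mathbf K}=\mathbf C\mathbf W_k^+\mathbf C^\top$, where $+$ denotes the pseudo-inverse.

The ensemble method draws $pl\le n$ indices uniformly without replacement and splits them, in order, into sets $S_1,\dots,S_p$ of size $l$. It returns $\widetilde{\mathbf K}=\sum_r\mu_r\widetilde{\mathbf K}_r$, where $\widetilde{\mathbf K}_r$ is the approximation built from $S_r$ and the weights $\mu_r\ge0$ sum to one. The standard method is the case $p=1$.

With $\mu_{\max}=\max_r\mu_r$, define

$$\tau=\mu_{\max}\sqrt p\,\sqrt{\frac{n-pl}{n-1/2}\,\frac1\beta\,\log\frac1\delta}\;\frac d{\sqrt\kappa},\qquad \beta=1-\frac1{2\max\{pl,\,n-pl\}}.$$

Kumar et al. (2012) state that, with probability at least $1-\delta$,

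$$\|\mathbf K-\widetilde{\mathbf K}\|_2\le\|\mathbf K-\mathbf K_k\|_2+\frac{2n\kappa}{\sqrt l}\,(1+\tau),\tag{2}$$

$$\|\mathbf K-\widetilde{\mathbf K}\|_F\le\|\mathbf K-\mathbf K_k\|_F+\Big(\frac{64k}{l}\Big)^{1/4}n\kappa\,(1+\tau)^{1/2}.\tag{3}$$

This is their Theorem 2 for $p=1$ and their Theorem 3 for general $p$.

### 2.2 Related Work

The reduction of the Nyström error to the error of a sampled sum of outer products is due to Drineas and Mahoney (2005), building on Drineas et al. (2006). So is the description of $\widetilde{\mathbf K}$ by an orthogonal projection, which we rederive below. Their Frobenius analysis expands the squared error and estimates its terms in a sequence of lemmas, leading to the rate $(k/l)^{1/4}$. Kumar et al. (2012) follow this reduction with an expectation bound and a bounded-differences argument, and we keep that outline. Their inequalities (7) and (8), combined with their Theorem 1, actually give (2) with $\sqrt2\,\tau$ in place of $\tau$. The proof below attains the stated constant.

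Later analyses obtain better rates under further assumptions. Mahdavi et al. (2012) reach the Frobenius rate $l^{-1/2}$ when there is a large gap after the $k$th eigenvalue. Jin et al. (2013) improve the spectral bound under gap or decay conditions. Gittens and Mahoney (2016) treat the untruncated approximation $\mathbf C\mathbf W^+\mathbf C^\top$, with a uniform sample whose size depends on the coherence. We know of no earlier derivation of (2) and (3) by a route other than the original one.

Several of our devices are classical. The two triangle inequalities adapt the usual proof that a truncated SVD is stable under perturbation (see Halko et al., 2011). The quantity $\lambda_1-\lambda_n$ is the *spread* of Mirsky (1956). The transposition argument for random permutations goes back to Maurey (1979). Cortes et al. (2008) use a version of it for symmetric functions, together with the passage from a sample to its complement.

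## 3. Theoretical Analysis

We first record Maurey's argument in the form that we need.

**Theorem 1** *Let $\pi$ be a uniformly random permutation of $\{1,\dots,n\}$, and let $F$ be a function of $\pi(1),\dots,\pi(m)$. Suppose that exchanging the entries in positions $t<u$ changes $F$ by at most $c_{tu}$. Then (1) holds with probability at least $1-\delta$, where $c_t=\frac1{n-t}\sum_{u>t}c_{tu}$ for $t<n$ and $c_n=0$.*

**Proof** Fix $\pi(1),\dots,\pi(t-1)$ and two unused values $a\ne b$. Exchanging $a$ and $b$ is a bijection from the completions with $\pi(t)=a$ to those with $\pi(t)=b$. In a random completion of the first kind, the position of $b$ is uniform over $u>t$. The two conditional expectations of $F$ therefore differ by at most $c_t$, and the Azuma–Hoeffding inequality applies. ■

For a symmetric matrix $\mathbf M$, let

$$N(\mathbf M)=\max\{\lambda_1(\mathbf M)-\lambda_n(\mathbf M),\ \|\mathbf M\|_F\}.$$

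This is a norm, because $\lambda_1(\mathbf M)-\lambda_n(\mathbf M)=\lambda_1(\mathbf M)+\lambda_1(-\mathbf M)$ is subadditive. It satisfies $N(\mathbf M)\le\sqrt2\,\|\mathbf M\|_F$ and $N(\mathbf z\mathbf z^\top)=\|\mathbf z\|^2$. For a set $S$ of $l$ indices, define

$$\mathbf B=\frac nl\sum_{i\in S}\mathbf x_i\mathbf x_i^\top,\qquad\phi(S)=N(\mathbf B-\mathbf K).$$

### 3.1 Standard Nyström Method

The next result contains Theorem 2 of Kumar et al. (2012) and gives the rate $l^{-1/2}$ in both norms.

**Theorem 2** *Let $\widetilde{\mathbf K}$ be the rank-$k$ Nyström approximation built from a uniformly random set $S$ of $l$ indices. Put $\gamma=\sqrt{\min\{l,n-l\}/l}$ and*

$$\varepsilon=n\kappa\sqrt{\frac2l}\left[1+\gamma\sqrt{\log\frac1\delta}\;\frac d{\sqrt\kappa}\right].\tag{4}$$

*With probability at least $1-\delta$, both*

$$\|\mathbf K-\widetilde{\mathbf K}\|_2\le\|\mathbf K-\mathbf K_k\|_2+\varepsilon\quad\text{and}\quad\|\mathbf K-\widetilde{\mathbf K}\|_F\le\|\mathbf K-\mathbf K_k\|_F+\min\{2\varepsilon,n\kappa\}.\tag{5}$$

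*These inequalities imply (2) and (3) for $p=1$.*

**Proof** *Reduction to $\phi$.* Let $\mathbf Y$ have columns $\mathbf x_i$, $i\in S$, so that $\mathbf C=\mathbf X\mathbf Y$, $\mathbf W=\mathbf Y^\top\mathbf Y$ and $\mathbf B=\frac nl\mathbf Y\mathbf Y^\top$. Take a thin SVD $\mathbf Y=\sum_j s_j\mathbf u_j\mathbf v_j^\top$ that agrees with the choice of $\mathbf W_k$. Then $\mathbf Y\mathbf W_k^+\mathbf Y^\top=\sum_{j\le k}\mathbf u_j\mathbf u_j^\top$ projects onto leading eigenvectors of $\mathbf B$. The complementary projection $\mathbf Q$ is nonzero and satisfies

$$\mathbf K-\widetilde{\mathbf K}=\mathbf X\mathbf Q\mathbf X,\qquad\mathbf Q\mathbf B\mathbf Q=\mathbf B-\mathbf B_k.$$

The matrices $\mathbf X\mathbf Q\mathbf X=(\mathbf Q\mathbf X)^\top(\mathbf Q\mathbf X)$ and $\mathbf Q\mathbf K\mathbf Q=(\mathbf Q\mathbf X)(\mathbf Q\mathbf X)^\top$ have the same eigenvalues. Multiplication by $\mathbf Q$ does not increase the Frobenius norm, so the triangle inequality and the Eckart–Young theorem give

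$$\begin{aligned}\|\mathbf K-\widetilde{\mathbf K}\|_F=\|\mathbf Q\mathbf K\mathbf Q\|_F&\le\|\mathbf B-\mathbf B_k\|_F+\phi(S)\\&\le\|\mathbf B-\mathbf K_k\|_F+\phi(S)\le\|\mathbf K-\mathbf K_k\|_F+2\phi(S).\end{aligned}\tag{6}$$

Also $\|\mathbf Q\mathbf K\mathbf Q\|_F\le\operatorname{tr}\mathbf K\le n\kappa$. Next, $\|\mathbf Q\mathbf K\mathbf Q\|_2=\mathbf v^\top\mathbf K\mathbf v$ for some unit vector $\mathbf v$ in the range of $\mathbf Q$, and this vector has $\mathbf v^\top\mathbf B\mathbf v\le\lambda_{k+1}(\mathbf B)$. By Weyl's inequality,

$$\begin{aligned}\|\mathbf K-\widetilde{\mathbf K}\|_2&\le\lambda_{k+1}(\mathbf B)-\lambda_n(\mathbf B-\mathbf K)\\&\le\lambda_{k+1}(\mathbf K)+\lambda_1(\mathbf B-\mathbf K)-\lambda_n(\mathbf B-\mathbf K)\le\|\mathbf K-\mathbf K_k\|_2+\phi(S).\end{aligned}\tag{7}$$

Thus (5) holds whenever $\phi(S)\le\varepsilon$.

*Expectation.* Let $\xi_i$ be the indicator of $i\in S$, so that $\mathbf B-\mathbf K=\frac nl\sum_i(\xi_i-\frac ln)\mathbf x_i\mathbf x_i^\top$. We have $\operatorname{Var}\xi_i\le l/n$, and $\operatorname{Cov}(\xi_i,\xi_j)=\frac ln\big(\frac{l-1}{n-1}-\frac ln\big)\le0$ for $i\ne j$. Hence

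$$\mathbb E[\phi]^2\le2\,\mathbb E\|\mathbf B-\mathbf K\|_F^2=\frac{2n^2}{l^2}\sum_{i,j}\operatorname{Cov}(\xi_i,\xi_j)\,\mathbf K_{ij}^2\le\frac{2n^2\kappa^2}{l}.\tag{8}$$

*Concentration.* For unit vectors $\mathbf a$ and $\mathbf b$, the identity

$$2(\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top)=(\mathbf a+\mathbf b)(\mathbf a+\mathbf b)^\top-(\mathbf a-\mathbf b)(\mathbf a-\mathbf b)^\top$$

gives $N(\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top)\le\frac12(\|\mathbf a+\mathbf b\|^2+\|\mathbf a-\mathbf b\|^2)=2$. By scaling, the bound for arbitrary vectors is $2\|\mathbf a\|\|\mathbf b\|$. Taking $\mathbf a=\mathbf x_i+\mathbf x_j$ and $\mathbf b=\mathbf x_i-\mathbf x_j$ yields $N(\mathbf x_i\mathbf x_i^\top-\mathbf x_j\mathbf x_j^\top)\le2d\sqrt\kappa$. So replacing one element of $S$ changes $\phi$ by at most

$$c=\frac{2n}{l}\,d\sqrt\kappa.\tag{9}$$

Generate the smaller of $S$ and its complement as the first $m=\min\{l,n-l\}$ entries of a random permutation. A transposition replaces at most one element of $S$, so Theorem 1 applies with $\sum_tc_t^2=mc^2=l\gamma^2c^2$. Together with (8), this gives $\phi(S)\le\varepsilon$ with probability at least $1-\delta$.

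*Comparison of constants.* Since $\gamma^2\le2(n-l)/n$ and $\beta\le1$, we have $\varepsilon\le2n\kappa(1+\tau)/\sqrt l$, which gives (2). Then

$$\min\{2\varepsilon,n\kappa\}\le\sqrt{2\varepsilon n\kappa}\le(16/l)^{1/4}\,n\kappa\,(1+\tau)^{1/2},$$

which gives (3), with $16$ in place of $64k$. ■

### 3.2 Ensemble Nyström Method

Kumar et al. (2012) treat ensembles with a concentration inequality for symmetric functions of the sample. Their function is not symmetric, since exchanging two sampled indices can change two of the sets $S_r$. Theorem 1 accounts for these exchanges.

**Theorem 3** *Let $pl\le n$, and let $\widetilde{\mathbf K}$ be the ensemble approximation with weights fixed before sampling. Define $\varepsilon$ by (4) with*

$$\gamma=\mu_{\max}\sqrt p\;\frac{2n}{2n-pl}.$$

*Then (5) holds with probability at least $1-\delta$. It implies (2) if $pl\le0.3n$, and (3) if $pl\le(1-\frac1{2k})n$.*

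**Proof** Let $F=\sum_r\mu_r\phi(S_r)$. By convexity of norms, (6) and (7) hold for the ensemble with $F$ in place of $\phi(S)$, and the Frobenius error is still at most $n\kappa$. Each $S_r$ is uniformly distributed, so $\mathbb E[F]\le n\kappa\sqrt{2/l}$ by (8).

Let $m=pl$, and take $S_1,\dots,S_p$ to be consecutive blocks of a random permutation. An exchange of positions $t\le m$ and $u>t$ replaces one element in each of at most two sets, and affects only one set if $u>m$. By (9), Theorem 1 applies with

$$c_t=\mu_{\max}\,c\,\Big(2-\frac{n-m}{n-t}\Big)\qquad(t\le m,\ t<n).$$

To obtain (5), it suffices to show that $\sum_tc_t^2\le l\gamma^2c^2$. This is immediate if $m=n$. Otherwise, put $s=\frac{n-m}{n-t}$ and $g(t)=(2-s)^2$. On $[0,m]$, $s$ increases within $(0,1]$, so $g'(t)=-2s^2(2-s)/(n-m)$ is negative and decreasing. Jensen's inequality then gives the required bound:

$$\frac1m\sum_{t=1}^mg(t)\le g\Big(\frac{m+1}2\Big)\le g\Big(\frac m2\Big)=\Big(\frac{2n}{2n-m}\Big)^2.$$

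If $m\le0.3n$, then $\big(\frac{2n}{2n-m}\big)^2<1.4\le2\frac{n-m}n$, and (2) follows as in Theorem 2. If $m\le(1-\frac1{2k})n$, then $\big(\frac{2n}{2n-m}\big)^2\le4\le8k\frac{n-m}n$. Hence $\varepsilon\le4n\kappa\sqrt{k/l}\,(1+\tau)$, and $\min\{2\varepsilon,n\kappa\}\le\sqrt{2\varepsilon n\kappa}$ gives (3). ■

For uniform weights, $\gamma\le2/\sqrt p$. The $1/\sqrt p$ decay of the deviation term, which is the conclusion Kumar et al. (2012) draw from their ensemble bound, therefore holds for all $pl\le n$.

### 3.3 Limits of the Ensemble Bound

Theorem 3 recovers (2) and (3) only for restricted $pl$ and for fixed weights. Restrictions of both kinds are necessary.

**Proposition 4** *(a) For fixed uniform weights, (2) and (3) can each fail with probability greater than $\delta$ when $pl=n$. The same is true of (2) when $pl=0.99n$. (b) If the weights may depend on the sample, (2) can fail with probability greater than $\delta$ when $pl=n/4$.*

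**Proof** Let $k=1$ and $\mathbf K=\operatorname{diag}(\mathbf J_h,\mathbf I_{n-h})$, where $\mathbf J_h$ is the $h\times h$ matrix of ones. Then $\kappa=1$, $d=\sqrt2$, $\|\mathbf K-\mathbf K_1\|_2=1$ and $\|\mathbf K-\mathbf K_1\|_F=\sqrt{n-h}$. If $S_r$ avoids $H=\{1,\dots,h\}$, the first $h$ rows of $\widetilde{\mathbf K}_r$ vanish.

(a) Take $p=2$, $h=l$ and $\delta=2^{-n}$. The event $S_1=H$ has probability $\binom nl^{-1}>\delta$. On this event the upper left block of $\mathbf K-\widetilde{\mathbf K}$ is $\mathbf J_l/2$, so both errors are at least $l/2$.

If $2l=n$, then $\tau=0$, and the right sides of (2) and (3) are $1+4\sqrt l$ and $O(l^{3/4})$. Both bounds fail for large $l$. For example, at $l=100$, (2) would give $50\le41$.

If $2l=0.99n$, the right side of (2) is $\big(2\sqrt{(0.01\log2)/0.495}+o(1)\big)n$. This is below $0.24n$ for large $n$, whereas $l/2=0.2475n$.

(b) Take $l=100$, $n=4pl$, $h=n/2$ and $\delta=1/2$, and let $p\to\infty$. A given set $S_r$ avoids $H$ with probability tending to $2^{-l}$, and two given sets both do so with probability tending to $4^{-l}$. By Chebyshev's inequality, with probability tending to one, at least $2^{-l-1}p$ of the sets avoid $H$. Spread the weight equally over these sets. The spectral error is then at least $n/2$. But $\mu_{\max}\sqrt p\to0$, so the right side of (2) is $(0.2+o(1))n$. ■

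## 4. Conclusion

Both Nyström errors are controlled by one norm of $\mathbf B-\mathbf K$, and a variance computation and a transposition argument suffice to bound that norm. This proves the theorem of Kumar et al. (2012) for the standard method in full, with a better Frobenius rate and no eigengap assumption. Their ensemble statement is false in general, and the same argument gives a corrected bound for every sample size. We have not determined the largest fraction $pl/n$ up to which their ensemble constant in (2) remains valid. It lies between $0.3$ and $0.99$.
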